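# Sharp gain conditions for Zeno-free event-triggered stabilization of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonlinear output feedback loop that is input-to-state stable, with gain $\gamma$, with respect to the actuation error. The paper asks for which $\gamma$ every such loop has an event-triggered implementation with global asymptotic stability and a positive minimum inter-event time. Measurements are exact, and the hold may be chosen freely. The answer is governed by smoothness. For $C^N$ loops of unrestricted dimension, $\gamma(s)=O(s^{1/N})$ at the origin is sufficient, and the exponent cannot be lowered. A linear bound on $\gamma$ at the origin is necessary and sufficient for $C^1$ loops, a Hölder bound is necessary and sufficient for $C^\infty$ loops, and analytic loops need no condition. The necessity statements cover all deterministic causal triggers and holds, including those built from an exact model. With any fixed linear hold, a linear bound is necessary even for $C^\infty$ loops. In the $C^N$ and $C^\infty$ cases, sufficiency is attained by a scheme that uses no model, only a bound on the decay rate of the loop, and that eventually sends one sample per period.

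## 1 Introduction

A digital controller can refresh its actuator only at separated instants. Event-triggered control chooses these instants from the measurements, usually by emulation. A continuous-time feedback is first designed so that the loop is input-to-state stable (ISS) with respect to a sampling error, and a trigger then keeps that error small. The main difficulty lies at the equilibrium. The error has to vanish for the state to converge, while the sampling intervals must not.

The standard designs resolve this conflict by an additional local hypothesis. Examples are the Lipschitz conditions on comparison functions in [15], the $L_2$-gain condition in [12], the conditions on gains and thresholds in [8], and the angle condition on a control Lyapunov function in [13]. The starting point here is the work of Zhu, Chen, Hill and Du [18], continued in [17]. They take the actuation error as an auxiliary input and the derivative of the control signal as an auxiliary output. Zeno behavior is excluded when the gain between the two is linearly bounded near zero, even if unmeasured states decay slowly. This holds in particular when the ISS gain is linearly bounded near zero. All of these conditions are sufficient ones. They leave open whether local linearity is demanded by the analysis, by the zero-order hold, or by sampling itself.

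This paper answers that question for classes of loops with a common ISS gain, and it makes three contributions. First, a scheme is constructed for $C^N$ loops with gain $O(s^{1/N})$. It fits an exponential polynomial to recent samples of the control signal and raises the order of the fit whenever the error reaches a decaying threshold. Only the threshold has to be matched to the loop. One fixed choice serves all $C^\infty$ loops that have a Hölder gain and decay at least like a negative power of $\ln t$. A model-based variant handles analytic loops with any gain.

Second, these conditions are shown to be sharp. Loops are constructed for which no deterministic scheme driven by the measured output achieves both convergence and a positive minimum inter-event time, whatever it transmits. They show that the critical exponent for $C^N$ loops is $1/N$, and they give necessary and sufficient conditions for $C^1$ and $C^\infty$ loops.

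Third, no fixed linear hold is found to improve on the linear condition for the class of $C^\infty$ loops. For the zero-order hold, the obstruction already occurs in a polynomial lower-triangular system.

Several ingredients have precedents. Model-based holds appear in [3,9], and holds containing an internal model in [16]. Internal models are applied to non-hyperbolic dynamics, in continuous time, in [10]. Decaying thresholds are used in [8]. The sampling period of an exponentially stable linear loop is adapted in [6], and searching through a list of controllers is the idea behind [11]. Lemma 2.1 is a version of de la Vallée Poussin's interpolation argument [2]. Lemma 2.2 is a truncated Carleman linearization [1], related to the $k$-fold exosystem of [5]. The fit is of Prony type, and comparing it with an unknown best model follows the spirit of [7]. The Noetherian argument of Section 2.3 is familiar from observability theory [4].

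**Notation.** The norm $\|\cdot\|$ is Euclidean. For a signal $x$ and an interval $J$, let $\|x_J\|=\sup_{t\in J}\|x(t)\|$, and let $|J|$ be the length of $J$. The operator $d/dt$ is written $\partial$. Orders of growth of gains refer to $s\to0^+$.

## 2 Main results

### 2.1 Problem Formulation and Zeno-Free Conditions

Consider a plant and a continuous-time control signal
$$\dot x=f(x,u),\qquad y=h(x),\qquad v=g(y),\tag{1}$$
with $x\in\mathbb R^n$ and $u,v\in\mathbb R^q$. Let $G=g\circ h$, and suppose $f(0,0)=0$ and $G(0)=0$. The triple $(f,h,g)$ is called a *loop*. It is $C^N$, $C^\infty$ or (real) analytic if all three maps are. In terms of the actuation error $r=v-u$, the plant reads
$$\dot x=F(x,r):=f(x,G(x)-r).\tag{2}$$

**Assumption 2.1.** There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for every piecewise continuous $r$, the solutions of (2) satisfy
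$$\|x(t)\|\le\max\{\beta(\|x(t')\|,t-t'),\ \gamma(\|r_{[t',t]}\|)\},\qquad t\ge t'.\tag{3}$$

Such a loop is said to have *gain* $\gamma$. No observability or exponential stability is assumed.

**Definition 2.1.** A *scheme* is a deterministic rule that generates event times $0=t_0<t_1<\cdots$, possibly finitely many, and continuous waveforms $u_k$. It applies $u=u_k$ on $[t_k,t_{k+1})$. The waveform $u_k$ is determined by the values of $y$ on $[0,t_k]$, and whether $t_{k+1}\le t$ is determined by the values of $y$ on $[0,t]$. The scheme uses a *linear hold* if $p(\partial)u_k=0$ for all $k$, where $p$ is a fixed nonzero real polynomial.

The zero-order hold corresponds to $p(\lambda)=\lambda$. The definition puts no limit on memory, packet size or knowledge of the model. As in [18], there are two objectives.

1) *Stabilization:* every solution exists for all $t\ge0$ and tends to zero, and $\|x_{[0,\infty)}\|\to0$ as $x(0)\to0$.

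2) *Zeno-free behavior:* $\inf_k(t_{k+1}-t_k)>0$ for every initial state.

A loop is *implementable* if some scheme achieves both objectives.

**Theorem 2.1.** Let $\gamma\in\mathcal K_\infty$, and let $N$ be a positive integer.

(a) If $\gamma(s)=O(s^{1/N})$, then every $C^N$ loop with gain $\gamma$ is implementable. Conversely, if every $C^N$ loop with gain $\gamma$, of any dimension, is implementable, then $\gamma(s)=O(s^a)$ for all $0<a<1/N$. For $N=1$ it also follows that $\gamma(s)=O(s)$.

(b) Every $C^\infty$ loop with gain $\gamma$ is implementable if and only if $\gamma(s)=O(s^a)$ for some $a>0$.

(c) Every analytic loop with gain $\gamma$ is implementable.

(d) If $\gamma(s)=O(s)$, then every $C^1$ loop with gain $\gamma$ is implementable with the zero-order hold. Otherwise, for each linear hold, some planar $C^\infty$ loop with gain $\gamma$ is not implementable with that hold.

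The first half of (d) is essentially known [8,18]. The necessity statements concern classes of loops, so an individual loop with a worse gain may still be implementable. The schemes are constructed in this section and the counterexamples in Section 3, where the proof of the theorem is assembled.

### 2.2 A Model-Free Scheme

The first lemma bounds a signal by finitely many of its past samples.

**Lemma 2.1.** For each integer $d\ge0$ there is $C_d\ge1$ with the following property. Let $0<\tau\le1$ and $L\ge0$ satisfy $2(d+1)^{d+1}L\tau\le1$. Suppose a $C^{d+1}$ function $\psi$ on $I=[t^*-d\tau,t^*+\tau]$ satisfies
$$\|\psi^{(d+1)}(t)\|\le L\max_{0\le i\le d}\|\psi^{(i)}(t)\|,\qquad t\in I.\tag{4}$$
Then
$$\max_{0\le i\le d+1}\tau^i\|\psi^{(i)}_I\|\le C_d\max_{0\le i\le d}\|\psi(t^*-i\tau)\|.$$

**Proof:** Put $\tilde\psi(s)=\psi(t^*+\tau s)$ on $[-d,1]$, and let $M$ be the largest supremum norm of its derivatives of order $0,\dots,d$. By (4), $\|\tilde\psi^{(d+1)}\|\le L\tau M\le M$.

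Let $P$ be the polynomial of degree at most $d$ that interpolates $\tilde\psi$ at $0,-1,\dots,-d$. By Rolle's theorem, every scalar projection of $(\tilde\psi-P)^{(i)}$ has a zero when $i\le d$. Repeated integration gives
$$\|(\tilde\psi-P)^{(i)}\|\le(d+1)^{d+1}L\tau M\le M/2.$$
Hence $M\le2\max_{i\le d}\|P^{(i)}_{[-d,1]}\|$. Lagrange's formula bounds the right side by the largest sample times a constant that depends only on $d$. ∎

For $m\ge0$, let $\mathcal E_m$ be the set of functions $\phi:\mathbb R\to\mathbb R^q$ that satisfy $p(\partial)\dot\phi=0$ for some real monic polynomial $p$ of degree $m$ whose roots have modulus at most $m$. The polynomial may vary with $\phi$. These sets increase with $m$ and are closed under adding constants, and $\mathcal E_0$ consists of the constants.

The derivative of a difference of two members of $\mathcal E_m$ is annihilated by the product of their polynomials. The difference therefore satisfies (4) with $d=2m$ and $L=(m+1)^{2m}$. Lemma 2.1 applies to it for every step up to
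$$\tau_m=\big[2(2m+1)^{2m+2}(m+1)^{2m}C_{2m}\big]^{-1}.$$
Note that
$$(2m+1)C_{2m}\tau_m\le\tfrac12,\qquad \lim_{m\to\infty}(2m+1)C_{2m}\tau_m=0.\tag{5}$$

The next lemma shows that one of the sets $\mathcal E_m$ describes the control signal up to order $N$ in the state.

**Lemma 2.2.** For every $C^N$ loop there is an integer $\bar m$ such that, for each $R>0$, the following holds with some constant $c$. Let a solution of (2) satisfy $\|x_J\|\le R$ and $\|r_J\|\le1$ on an interval $J$ with $|J|\le1$, and let $t^*\in J$. Then some $\phi\in\mathcal E_{\bar m}$ satisfies $\phi(t^*)=v(t^*)$ and
$$\|\dot v-\dot\phi\|\le c\,(\|x_J\|^N+\|r_J\|)\quad\text{almost everywhere on }J.$$

**Proof:** Let $\mu(x)$ be the vector of all monomials in $x$ of degree $1,\dots,N-1$. It is empty if $N=1$. Expand $F(x,0)$ with remainder $O(\|x\|^N)$, and expand the Jacobian of $G$ with remainder $O(\|x\|^{N-1})$. Since $F(x,0)=O(\|x\|)$ and $F(x,r)-F(x,0)=O(\|r\|)$, there are constant matrices $S$ and $E$ such that
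$$\partial\mu(x)=S\mu(x)+O(\|x\|^N+\|r\|),\qquad \dot v=E\mu(x)+O(\|x\|^N+\|r\|),$$
uniformly for $\|x\|\le R$ and $\|r\|\le1$.

Define $\phi$ by $\phi(t^*)=v(t^*)$ and $\dot\phi(t)=Ee^{S(t-t^*)}\mu(x(t^*))$. Variation of constants gives the estimate. By the Cayley–Hamilton theorem, $\phi\in\mathcal E_{\bar m}$ whenever $\bar m$ is at least the size of $S$ and at least its spectral radius. ∎

An *envelope* is a continuous nonincreasing function $\varepsilon:[0,\infty)\to(0,1]$ that tends to zero and satisfies $\varepsilon(t)\le2\varepsilon(2t)$. An example is $1/\ln(3+t)$.

The scheme keeps an integer $m_k$, starting from $m_0=0$. Set $v(t)=v(0)$ for $t<0$. At time $t_k$, with $m=m_k$, the waveform is
$$u_k\in\arg\min\Big\{\max_{0\le i\le2m}\|(v-\phi)(t_k-i\tau_m)\|:\ \phi\in\mathcal E_m,\ \phi(t_k)=v(t_k)\Big\},\tag{6}$$
with any fixed rule for ties. A minimizer exists. Indeed, the admissible polynomials form a compact set, and Lemma 2.1 bounds the derivatives at $t_k$ along a minimizing sequence. The triggering law is
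$$t_{k+1}=\min\{t>t_k:\ t=t_k+\tau_m\ \text{ or }\ \|v(t)-u_k(t)\|\ge\varepsilon(t)\}.\tag{7}$$
The event $t_{k+1}$ is called an *alarm* if the second condition holds there. The order is updated by
$$m_{k+1}=m_k+1\ \text{ at an alarm},\qquad m_{k+1}=m_k\ \text{ otherwise}.\tag{8}$$

The sensor stores the recent values of $v$ and runs a copy of the hold. At an alarm it sends the samples required by (6). At any other event only the current sample is new.

**Theorem 2.2.** Let $\varepsilon$ be an envelope. Consider a $C^N$ loop that satisfies Assumption 2.1 with
$$\gamma(s)=O(s^{1/N}),\qquad \beta(s,t)^N=O(\varepsilon(t))\ \text{ as }t\to\infty\ \text{ for each }s.\tag{9}$$
Then the scheme (6)–(8) achieves both objectives. On each bounded set of initial states, the number of alarms is bounded and the inter-event times have a common positive lower bound. After the last alarm the sampling is periodic.

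**Proof:** Let $\|x(0)\|\le R$. The letter $c$ denotes constants that depend only on the loop, the envelope and $R$. There are four steps.

(1) *Boundedness.* One has $r(t_k)=0$, and (7) keeps $\|r(t)\|\le\varepsilon(t)\le1$. By (3), $\|x\|\le R_1:=\max\{\beta(R,0),\gamma(1)\}$. So every $t_{k+1}>t_k$ is well defined, and $\|\dot v\|\le c$. Applying (3) from time $t/2$ gives
$$\|x(t)\|\le\max\{\beta(R_1,t/2),\gamma(\varepsilon(t/2))\}.$$
By (9) and the doubling property of $\varepsilon$,
$$\|x(t)\|^N+\|r(t)\|\le c\,\varepsilon(t),\qquad 0\le t<\sup_kt_k.\tag{10}$$

Also $\varepsilon(t)\le c\,\varepsilon(t+1)$ for all $t\ge0$. Let $J_k=[t_k-\frac12,t_{k+1}]\cap[0,\infty)$, whose length is at most one by (5). Lemma 2.2 gives $\phi_k\in\mathcal E_{\bar m}$ with
$$\phi_k(t_k)=v(t_k),\qquad\|\dot v-\dot\phi_k\|\le c_1\varepsilon(t_{k+1})\ \text{ on }J_k.\tag{11}$$
The constant $c_1$ does not depend on $k$ or $m_k$.

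(2) *Finitely many alarms.* Since $u_0$ is constant, $t_1\ge\delta_0:=\min\{\tau_0,\varepsilon(1)/c\}$. By (5), there is $m^*\ge\max\{\bar m,1\}$ such that $m=m^*$ satisfies
$$2m\tau_m\le\delta_0,\qquad 3c_1(2m+1)C_{2m}\tau_m<1.$$

Suppose $m_k=m=m^*$. Then $k\ge1$, so $I=[t_k-2m\tau_m,t_{k+1}]$ lies in $J_k$. By (11),
$$\|v-\phi_k\|\le\Delta:=c_1(2m+1)\tau_m\varepsilon(t_{k+1})\quad\text{on }I.$$
The function $\phi_k$ is admissible in (6). Hence $\|v-u_k\|\le\Delta$ at the sample points, and $\|u_k-\phi_k\|\le2\Delta$ there. Lemma 2.1 yields
$$\|v-u_k\|\le(1+2C_{2m})\Delta<\varepsilon(t_{k+1})\quad\text{on }[t_k,t_{k+1}].$$
Thus $t_{k+1}$ is not an alarm, and there are at most $m^*$ alarms in all. Every interval that does not end in an alarm has length at least $\tau_*:=\min_{m\le m^*}\tau_m$. So $t_k\to\infty$, and Objective 2) holds.

(3) *Uniform dwell time.* The constant $v(t_k)$ is admissible in (6), so $\|u_k-v(t_k)\|\le4\|v_{[0,t_k]}\|$ at the sample points. Since $m_k\le m^*$, Lemma 2.1 gives
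$$\|u_k\|+\|\dot u_k\|\le c\,\|x_{[0,t_k]}\|\quad\text{on }[t_k,t_{k+1}].\tag{12}$$
Hence $\|\dot r\|\le c$ between events. Every interval with $t_k\le\frac12$ therefore has length at least $\delta_1:=\min\{\tau_*,\varepsilon(1)/c\}$.

Now let $t_k>\frac12$ and $t_k-t_{k-1}\ge\delta>0$. Write $\bar\varepsilon=\varepsilon(t_{k+1})$, and let $c_\delta$ denote constants that may also depend on $\delta$. By (7) and (11), $\|u_{k-1}-\phi_k\|\le c\bar\varepsilon$ on $[t_k-\delta,t_k]$. Both functions belong to $\mathcal E_{m^*}$. Lemma 2.1, with step $\min\{\tau_{m^*},\delta/(2m^*)\}$, bounds the derivatives of their difference at $t_k$, up to order $2m^*$, by $c_\delta\bar\varepsilon$. Then (4), Gronwall's inequality and (11) give
$$\|\dot v-\dot u_{k-1}\|\le c_\delta\bar\varepsilon\quad\text{on }J_k.$$

It follows that $\tilde u=u_{k-1}-u_{k-1}(t_k)+v(t_k)$ is admissible in (6), with residual at most $c_\delta\bar\varepsilon$. Lemma 2.1 applied to $u_k-\tilde u$ gives $\|\dot u_k-\dot u_{k-1}\|\le c_\delta\bar\varepsilon$ on $[t_k,t_{k+1}]$. So $\|\dot r\|\le c_\delta\bar\varepsilon$ there, and an alarm at $t_{k+1}$ requires $t_{k+1}-t_k\ge1/c_\delta$.

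An interval shorter than $\delta_1$ must start after time $\frac12$ and end in an alarm. A maximal run of such intervals has at most $m^*$ members and follows an interval of length at least $\delta_1$. Applying the last bound at most $m^*$ times gives a lower bound that is uniform for $\|x(0)\|\le R$.

(4) *Stability and convergence.* Convergence follows from (10). By (12), $\|\dot x(t)\|\le c\|x_{[0,t]}\|$, so $\|x(t)\|\le e^{ct}\|x(0)\|$. For every $T>0$, inequality (3) then gives
$$\|x_{[0,\infty)}\|\le\max\{e^{cT}\|x(0)\|,\ \beta(e^{cT}\|x(0)\|,0),\ \gamma(\varepsilon(T))\}.$$
The right side is made arbitrarily small by choosing first $T$ large and then $x(0)$ small. ∎

**Corollary 2.1.** With $\varepsilon(t)=1/\ln(3+t)$, the single scheme (6)–(8) achieves both objectives for every $C^\infty$ loop that satisfies Assumption 2.1 with $\gamma(s)=O(s^a)$ and $\beta(s,t)=O((\ln t)^{-a})$ for each $s$, where $a>0$ may depend on the loop.

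**Proof:** Condition (9) holds for any $N\ge1/a$. ∎

This scheme is told neither the plant, nor its dimension, nor its gain, nor $a$.

**Remark 2.1.** Every $\beta\in\mathcal{KL}$ admits an envelope that satisfies the second part of (9). Put
$$b(t)=\sum_{i\ge1}\frac{2^{-i}\beta(i,t)}{1+\beta(i,0)},\qquad \varepsilon(t)=\int_0^1b(\lambda t)\,d\lambda.$$
Then $\varepsilon\ge b$, the function $\varepsilon$ decreases to zero, and $t\varepsilon(t)$ is nondecreasing. So $\varepsilon$ is an envelope and $\beta(s,t)=O(\varepsilon(t))$ for each $s$.

**Remark 2.2.** In [18] the error is the integral of the auxiliary output $\dot v$, so $\dot v$ itself has to be small. Here only the part of $\dot v$ that $\mathcal E_m$ cannot reproduce has to be small. By Lemma 2.2 that part is of order $\|x\|^N+\|r\|$, which compensates a gain of order $s^{1/N}$.

### 2.3 Analytic Loops

For an analytic loop, the nominal control signals can replace the sets $\mathcal E_m$. The term $\|x\|^N$ then disappears.

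**Theorem 2.3.** Every analytic loop that satisfies Assumption 2.1 is implementable, with inter-event times bounded below uniformly on bounded sets of initial states.

**Proof:** Let $\Phi_t$ be the flow of $F_0=F(\cdot,0)$, and let $G_i$ be the $i$-th Lie derivative of $G$ along $F_0$. Let $K$ be the closed ball of radius $\gamma(1)+1$. Choose $T_0\in(0,1]$ such that $\Phi_t$ is defined on $K$ for $|t|\le T_0$, and let $K'$ be the compact set swept out.

Put $\Delta_i(z,z')=G_i(z)-G_i(z')$. The ring of analytic germs at a point is Noetherian. Hence each point of $K'\times K'$ has a neighborhood on which, for some $i$, the components of $\Delta_{i+1}$ are linear combinations of those of $\Delta_1,\dots,\Delta_i$ with analytic coefficients. Differentiating along $(F_0(z),F_0(z'))$ shows that the same is true of every later $\Delta_{i'}$, on the same neighborhood. By compactness, there are $d\ge1$ and $L$ such that
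$$\|\Delta_{d+1}\|\le L\max_{1\le i\le d}\|\Delta_i\|\quad\text{on }K'\times K'.\tag{13}$$

Take $\varepsilon(t)=1/\ln(3+t)$ and a fixed step $\tau\le T_0/(d+1)$ allowed by Lemma 2.1. At time $t_k$, choose $u_k$ among the functions
$$\phi_z(t)=v(t_k)+G(\Phi_{t-t_k}(z))-G(z),\qquad z\in K,$$
so as to minimize $\max_{0\le i\le d}\|(v-\phi_z)(t_k-i\tau)\|$. Use the law (7) with $\tau$ in place of $\tau_m$. By (13), the differences $\phi_z-\phi_{z'}$ satisfy (4).

Let $\|x(0)\|\le R$. As before, $\|r\|\le\varepsilon$ and $x$ is bounded. The derivatives $\dot v$ and $\dot\phi_z$ are bounded too, so
$$t_{k+1}-t_k\ge\min\{\tau,\varepsilon(t_k+1)/c\}.\tag{14}$$
Thus $t_k\to\infty$. By (3), $x\to0$, and $x(t)\in K$ for all $t\ge T_R$, where $T_R$ depends only on $R$.

For $t_k\ge T_R+1$, take $z=x(t_k)$. Gronwall's inequality gives
$$\|v-\phi_z\|\le c_0(d+1)\tau\,\varepsilon(t_{k+1})\quad\text{on }[t_k-d\tau,t_{k+1}],$$
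with $c_0$ independent of $R$ and $\tau$. Choose $\tau$ so that also $3c_0(d+1)C_d\tau<1$. The argument of Step (2) above then shows that $t_{k+1}-t_k=\tau$. The earlier intervals are bounded below by (14).

Finally, $\phi_0$ is the constant $v(t_k)$. So (12) holds, and stability follows as in Step (4). ∎

## 3 Loops Without a Zeno-Free Implementation

### 3.1 A Loop with Prescribed Gain

The counterexamples share one radial equation. It lets the state approach the origin only if the error is rarely large.

Let $\rho=\gamma^{-1}$. Fix numbers $\eta_j>0$ and radii $s_j\in(0,1)$ with $s_{j+1}<s_j/8$. The interval $[s_j/2,s_j]$ is called *band* $j$. Choose the following smooth functions:

- $\sigma$ and $\eta$ on $(0,\infty)$, with $\rho\le\sigma\le2\rho$, $0<\eta\le1$, and $\eta\le\eta_j$ on band $j$;
- $\Psi:\mathbb R\to[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$;
- $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $[\frac12,1]$ and supported in $(\frac14,2)$.

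With constants $0<c_i\le\frac13$, define $A(0,r)=0$ and
$$\chi(s)=\sum_{i\in\mathbb Z}c_i\zeta(2^is),\qquad A(x,r)=\chi(\|x\|)\Big[\Psi\Big(\frac{r}{\sigma(\|x\|)}\Big)-\eta(\|x\|)\Big].$$
Each term of $\chi$ contributes to $A$ a smooth function on $\mathbb R^n\times\mathbb R$ with bounded derivatives. For $i\ge0$, take $c_i\le2^{-i}$ so small that this function has $C^i$ norm at most $2^{-i}$. Then $A$ is $C^\infty$, $0<\chi\le1$, and $\chi(s)\to0$ as $s\to0$.

Let $1\le\nu\le\infty$. Given a $C^\nu$ vector field $X$ with $x^{\mathsf T}X(x)=0$ and a scalar $C^\nu$ function $h$, both vanishing at the origin, consider
$$\dot x=X(x)+A(x,h(x)-u)\,x,\qquad v=y=h(x).\tag{15}$$

**Lemma 3.1.** System (15) is a $C^\nu$ loop with gain $\gamma$. If a solution tends to zero and $s_j<\|x(0)\|$, then there is an interval $J$ on which $\|x\|$ stays in band $j$ and
$$\ln2+\operatorname{meas}\{t\in J:\ |r(t)|\ge4\rho(s_j)\}\le\eta_j|J|.\tag{16}$$

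**Proof:** The radius $\varrho=\|x\|$ obeys $\dot\varrho=\varrho\chi(\varrho)[\Psi(r/\sigma(\varrho))-\eta(\varrho)]$. Whenever $\varrho\ge\gamma(|r|)$, this reduces to $\dot\varrho=-\varrho\chi(\varrho)\eta(\varrho)$. So (3) holds, with $\beta$ the flow of this scalar equation.

Let $J$ end at the first time $\varrho=s_j/2$, and let it begin at the last earlier time $\varrho=s_j$. Then
$$\int_J(\Psi-\eta)\,dt=\int_{s_j}^{s_j/2}\frac{ds}{s\chi(s)}\le-\ln2.$$
On $J$ one has $\eta\le\eta_j$, and $\Psi=1$ whenever $|r|\ge4\rho(s_j)$. This gives (16). ∎

### 3.2 Linear Holds

**Proposition 3.1.** Suppose $\gamma(s)\ne O(s)$, and let $p$ be a nonzero real polynomial. There is a planar $C^\infty$ loop with gain $\gamma$ for which no input that solves $p(\partial)u=0$ between uniformly separated breakpoints makes a nonzero solution tend to zero.

**Proof:** Choose the radii so that $\rho(s_j)/s_j\to0$, and put $\eta_j=1/j$. Pick $\omega>0$ with $p(\mathrm i\omega)\ne0$. In (15), take $X(x)=\omega(-x_2,x_1)^{\mathsf T}$ and $h(x)=x_1$. Suppose that a nonzero solution tends to zero under such an input, with breakpoints at least $2\delta$ apart.

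Consider on $[0,\delta]$ the functions $\psi(t)=\cos(\omega t+\vartheta)-\phi(t)$, where $\vartheta\in\mathbb R$ and $p(\partial)\phi=0$. The sinusoids form a compact set disjoint from $\ker p(\partial)$, so the supremum norms of these $\psi$ are bounded away from zero. They all lie in one finite-dimensional space, on which the supremum norm controls the derivative. Hence there is $\kappa>0$ such that each $\psi$ satisfies $|\psi|\ge\kappa$ on an interval of length $\kappa$.

Let $J$ be given by Lemma 3.1, and consider a window of length $\delta$ in $J$ with no breakpoint inside. On this window $\|x\|$ varies by $o(s_j)$, because $\chi(s)\to0$. So $r$ equals a shifted $\psi$ times a factor of at least $s_j/2$, up to an error $o(s_j)$. For large $j$ it follows that $|r|\ge4\rho(s_j)$ on a part of the window of length $\kappa$.

By (16), $|J|\ge j\ln2$. Every interval of length $2\delta$ contains such a window, so for large $j$ there are at least $|J|/(4\delta)$ nonoverlapping windows in $J$. Then (16) gives $\kappa/(4\delta)\le1/j$, which fails for large $j$. ∎

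This obstruction does not depend on what is measured.

### 3.3 Arbitrary Holds

To defeat every hold, the control signal must be unpredictable. In the next construction, slow unmeasured chaotic dynamics keep producing new signs. A fast quasi-periodic motion reveals them in pairs of short pulses, at times so far apart that no pair is shown twice.

**Proposition 3.2.** Let $1\le\nu\le\infty$. Suppose there are a positive integer $D$ and positive sequences $s_j\to0$ and $w_j\to0$ such that, for every integer $1\le i\le\nu$,
$$\frac{\rho(s_j)}{(s_jw_j)^i}\to0,\qquad\frac{w_j^{D/2}}{s_j^{\,i-1}}\to0.\tag{17}$$
Then there is a $C^\nu$ loop with gain $\gamma$ and dimension $2D+6$ for which no scheme achieves both convergence to zero and Objective 2) from all initial states.

**Proof:** Passing to a subsequence, assume that $s_1<\frac12$, $s_{j+1}<s_j/8$ and $w_j<1/48$. The proof has four steps.

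(1) *The fast motion.* Let $\langle\cdot\rangle$ denote the distance to $\mathbb Z^D$ in the maximum norm. For an integer $l\ge1$, the set of $\alpha\in[0,1]^D$ with $\langle l\alpha\rangle<\frac14l^{-2/D}$ has measure at most $1/(2l^2)$. These measures sum to less than one. So there is $\alpha$ outside all these sets such that $1,\alpha_1,\dots,\alpha_D$ are rationally independent.

Call an integer $l$ *active* for band $j$ if $\langle l\alpha\rangle\le6w_j$. Distinct active integers differ by at least $T_j:=(48w_j)^{-D/2}>1$. Choose $\omega_j\in[1/T_j,2/T_j]$ such that $1,\alpha_1,\dots,\alpha_D,\omega_j$ are rationally independent.

By Kronecker's theorem, translation by $(\alpha,\omega_j)$ is minimal on $\mathbb T^D\times\mathbb T$, where $\mathbb T=\mathbb R/\mathbb Z$. By compactness, there is $n_j$ such that any $n_j$ consecutive points of any orbit meet the open set
$$U_j=\{(\vartheta,\varphi):\ \langle\vartheta\rangle<w_j,\ \tfrac18<\varphi<\tfrac14\}.$$
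Put $Q_j=n_j+T_j+2$ and $\eta_j=w_j/(16Q_j)$. These are the numbers $\eta_j$ used in (15).

(2) *The loop.* Let $P$ be the square of Smale's horseshoe map [14] on a closed disc $B$. There are four disjoint compact sets in the interior of $B$ such that every infinite sequence of them is the itinerary of some forward orbit of $P$. Choose smooth functions $b_1,b_2$, supported in the interior of $B$, such that $(b_1,b_2)$ takes the four constant values $(\pm1,\pm1)$ on these four sets.

The horseshoe is isotopic to the identity. So $P$ is the return map of a smooth flow $\dot\varphi=1$, $\dot\theta=Z(\varphi,\theta)$ on $\mathbb T\times B$, where one may take $Z=0$ for $\varphi\in[0,\frac12]$. Embed this solid torus in $S^3$, and extend the vector field smoothly to $S^3$.

Embed $M=\mathbb T\times\mathbb T^D\times S^3$ in the unit sphere of $\mathbb C^{D+1}\times\mathbb R^4$ as a product of round factors of equal radius. Write $(\vartheta_0,\vartheta)$ for the coordinates on $\mathbb T\times\mathbb T^D$. Let $\Omega$ be the skew-symmetric matrix that generates $\dot\vartheta_0=1$, $\dot\vartheta=\alpha$ and fixes the last factor. Let $Y$ be a smooth tangent field on the unit sphere that equals, on $M$, the above field on the factor $S^3$.

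Let $\Lambda$ be a smooth function supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Let $\Pi$ be a smooth function supported in $[-4,4]^D$ and equal to $1$ on $[-3,3]^D$. Using representatives $\varphi,\vartheta_0\in[0,1)$ and $\vartheta\in[-\frac12,\frac12)^D$, define on $M$
$$H_j=\Lambda(2\varphi)\,\Pi\Big(\frac{\vartheta}{w_j}\Big)\Big[b_1(\theta)\Lambda\Big(\frac{\vartheta_0}{w_j}\Big)+b_2(\theta)\Lambda\Big(\frac{\vartheta_0}{w_j}-1\Big)\Big],$$
with $H_j=0$ off the solid torus. Extend $H_j$ to the sphere by a fixed tubular retraction and a fixed cutoff. In (15), take $X(0)=0$, $h(0)=0$ and
$$X(x)=\Omega x+\sum_j\omega_j\,\zeta\Big(\frac{\|x\|}{s_j}\Big)\|x\|\,Y\Big(\frac{x}{\|x\|}\Big),\qquad h(x)=\sum_j4\rho(s_j)\,\zeta\Big(\frac{\|x\|}{s_j}\Big)H_j\Big(\frac{x}{\|x\|}\Big).$$

The terms of each sum have disjoint supports. The derivatives of order $i$ of the $j$-th terms are $O(\omega_js_j^{1-i})$ and $O(\rho(s_j)(s_jw_j)^{-i})$, respectively. By (17), they tend to zero for every integer $0\le i\le\nu$. Hence $X$ and $h$ are $C^\nu$, and Lemma 3.1 applies.

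(3) *Choice of the initial state.* Suppose that a scheme achieves convergence and Objective 2) from all initial states. Consider initial states in $M$ with $\vartheta_0=\varphi=0$ and $\vartheta=0$, and with $\theta$ a point that has an infinite itinerary. The direction $x/\|x\|$ stays in $M$, with $\vartheta_0=t$ and $\vartheta=t\alpha$. In band $j$ one has $\dot\varphi=\omega_j$.

Call one turn of $\varphi$ a *cycle*. Each cycle carries a sign pair $(b_1,b_2)$, and the sequence of pairs can be prescribed freely through $\theta(0)$. The output depends on $\theta$ only through the current pair. By causality, the radius, the phase, the output and the events up to the start of a cycle depend only on the earlier pairs.

The pairs are chosen recursively. Suppose that a cycle starts at time $t^*$ in band $j$, and that some integer $l$ satisfies
$$\langle l\alpha\rangle<w_j,\qquad \tfrac18<\omega_j(l-t^*)<\tfrac14.\tag{18}$$
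Such an $l$ is unique, because active integers are at least $T_j$ apart. In band $j$ the output can be nonzero only within $2w_j$ after an active integer. Moreover $t^*>l-T_j/4$, while the preceding active integer is at most $l-T_j$. So, as long as the state stays in the band, $v=0$ on $[t^*,l]$ and
$$v(t)=4\rho(s_j)\Big[b_1\Lambda\Big(\frac{t-l}{w_j}\Big)+b_2\Lambda\Big(\frac{t-l}{w_j}-1\Big)\Big],\qquad l\le t\le l+2w_j.$$

Let $W_1=(l,l+w_j]$ and $W_2=(l+w_j,l+2w_j]$. We claim that some pair leads to one of the following outcomes:

- (A) the state leaves band $j$ during $[t^*,l+2w_j]$;
- (B) there is an event in $W_1$ and another in $W_2$;
- (C) $|r|\ge4\rho(s_j)$ on a subset of $W_1\cup W_2$ of measure at least $w_j/4$.

To prove the claim, suppose that (A) and (C) fail for all four pairs. Compare two runs with opposite $b_1$. If neither has an event in $W_1$, they apply the same input there. On the middle half of $W_1$ their outputs are $\pm4\rho(s_j)$, so at each such time one of them has $|r|\ge4\rho(s_j)$. Then (C) holds for one of the two, which was excluded.

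Some value of $b_1$ therefore produces an event in $W_1$. It does so for both values of $b_2$, which has no effect before $W_2$. Fix this $b_1$ and repeat the argument on $W_2$. This gives (B) and proves the claim.

For every cycle of the above kind, choose a pair given by the claim. Choose all other pairs arbitrarily, and take an initial state with the resulting itinerary.

(4) *Contradiction.* By assumption, this solution tends to zero and has inter-event times at least some $\delta>0$. Take $j$ with $2w_j<\delta$, so that (B) cannot occur, and let $J$ be given by Lemma 3.1.

By the definition of $n_j$ and $Q_j$, each subinterval of $J$ of length $Q_j$ contains an interval $[t^*,l+2w_j]$ as in (18). Outcome (A) cannot occur inside $J$, so (C) does. By (16), $|J|\ge\ln2/\eta_j\ge2Q_j$. Thus $J$ contains at least $|J|/(2Q_j)$ nonoverlapping subintervals of length $Q_j$, and
$$\operatorname{meas}\{t\in J:\ |r(t)|\ge4\rho(s_j)\}\ge\frac{w_j|J|}{8Q_j}=2\eta_j|J|.$$
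This contradicts (16). ∎

### 3.4 Proof of Theorem 2.1

Sufficiency in (a) and (b) follows from Theorem 2.2 and Remark 2.1. Statement (c) is Theorem 2.3, and the second half of (d) follows from Proposition 3.1.

For the first half of (d), take the envelope of Remark 2.1 and freeze $m_k=0$ in (6)–(7). Inequality (10) with $N=1$ gives $\|\dot r\|=\|\dot v\|\le c\,\varepsilon(t_{k+1})$ on $(t_k,t_{k+1})$. So the intervals are bounded below, and Step (4) of the proof of Theorem 2.2 applies.

It remains to verify (17) for the necessity statements. If $\gamma(s)\neq O(s^a)$, then $\rho(s)\le s^{1/a}$ for some arbitrarily small $s$. Otherwise $\gamma(s^{1/a})<s$ would hold for all small $s$. There are three cases.

- Let $\nu=1$ and $\gamma(s)\ne O(s)$. Choose $s_j\to0$ with $\rho(s_j)/s_j\to0$. Take $w_j=(\rho(s_j)/s_j)^{1/2}$ and $D=2$.
- Let $\nu=N$ and $\gamma(s)\ne O(s^a)$, where $1/a=N+\lambda$ with $\lambda>0$. Choose $s_j\to0$ with $\rho(s_j)\le s_j^{N+\lambda}$. Take $w_j=s_j^{\lambda/(2N)}$ and $D\ge4N^2/\lambda$.
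- Let $\nu=\infty$ and $\gamma(s)\ne O(s^a)$ for all $a>0$. Choose $s_j\to0$ with $\rho(s_j)\le s_j^{j^2}$. Take $w_j=s_j^{\,j}$ and $D=2$.

In each case (17) holds, and Proposition 3.2 provides a loop that is not implementable. ∎

## 4 A Lower-Triangular Example

Consider the polynomial system
$$\dot z=w\begin{bmatrix}0&-1\\1&0\end{bmatrix}z+(x^2-\|z\|^4)z,\qquad \dot x=z_1+u,\tag{19}$$
where $z\in\mathbb R^2$, $x\in\mathbb R$, and $w\ne0$ is an unknown constant. It has the lower-triangular form of [18]. Its $z$-subsystem is ISS with respect to $x$, but with a gain of order $\sqrt s$, so the local linearity assumed in [18] fails.

Suppose that $x$ and $z_1$ are measured, and take $v=-x-z_1$. Then $\dot x=-x-r$. For $V=\|z\|^2+x^2+x^4$, Young's inequality gives
$$\dot V\le-\|z\|^6-x^2-\tfrac13x^4+3r^2+r^4\le-c\min\{V,V^3\}+3r^2+r^4$$
for some $c>0$. So Assumption 2.1 holds with $\gamma(s)=O(s^{1/3})$ and $\beta(s,t)=O(t^{-1/4})$. By Corollary 2.1, the model-free scheme achieves both objectives for every $w$.

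In contrast, no zero-order-hold controller achieves them, even with full state information and $w$ known. Suppose that $u$ is piecewise constant with breakpoints at least $2\delta$ apart, that $z(0)\ne0$, and that $(z,x)\to0$. Note that
$$\partial\ln\|z\|=x^2-\|z\|^4.\tag{20}$$
Hence $\|z\|$ changes by a factor $1+o(1)$ over late intervals of bounded length. On a late window $[t,t+\delta]$ without breakpoints, $x(t+s)$ is therefore an affine function of $s$ plus
$$\|z(t)\|\big(w^{-1}\sin(ws+\vartheta)+o(1)\big)$$
for some phase $\vartheta$. These sinusoids have a uniformly positive $L_2$ distance from the affine functions. So the integral of $x^2$ over the window is at least $\kappa\|z(t)\|^2$, for some $\kappa>0$.

Every interval of length $2\delta$ contains such a window. By (20), $\|z\|$ then increases over every sufficiently late interval of length $2\delta$, which contradicts $z\to0$.

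**Remark 4.1.** System (19) is control-affine, and $V$ is a polynomial control Lyapunov function for it. Such a function alone therefore does not guarantee zero-order-hold stabilization with a positive minimum inter-event time. The additional hypotheses of [13,18] cannot simply be deleted.

## 5 Conclusion

This paper determined how the gain condition for Zeno-free stabilization of a class of ISS loops depends on smoothness. The critical exponent is $1/N$ for $C^N$ loops. A linear bound is exact for $C^1$ loops, a Hölder bound is exact for $C^\infty$ loops, and analytic loops need no bound. A fixed linear hold cannot go beyond the linear condition on the class of $C^\infty$ loops, whereas a hold fitted to past samples reaches the critical exponent without a model.

Some questions remain open. For $2\le N<\infty$, Theorem 2.1 does not decide borderline gains such as $s^{1/N}\ln(1/s)$, nor the critical exponent in a fixed dimension. The periods $\tau_m$ were chosen for the proof and are very conservative, and the fit (6) is nonconvex. Stability was established for schemes started together with their envelope at $t=0$ and supplied with exact measurements. Persistent noise, quantization and delays were not treated.

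## References

[1] T. Carleman. Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. *Acta Mathematica*, 59:63–87, 1932.

[2] C. de la Vallée Poussin. Sur l'équation différentielle linéaire du second ordre. Détermination d'une intégrale par deux valeurs assignées. Extension aux équations d'ordre $n$. *Journal de Mathématiques Pures et Appliquées*, 8:125–144, 1929.

[3] E. Garcia and P. J. Antsaklis. Model-based event-triggered control for systems with quantization and time-varying network delays. *IEEE Transactions on Automatic Control*, 58(2):422–434, 2013.

[4] J.-P. Gauthier and I. Kupka. *Deterministic Observation Theory and Applications*. Cambridge University Press, 2001.

[5] J. Huang. *Nonlinear Output Regulation: Theory and Applications*. SIAM, 2004.

[6] A. Ilchmann, Z. Ke, and H. Logemann. Indirect sampled-data control with sampling period adaptation. *International Journal of Control*, 84(2):424–431, 2011.

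[7] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Applied and Computational Harmonic Analysis*, 27(2):157–179, 2009.

[8] T. Liu and Z.-P. Jiang. Event-based control of nonlinear systems with partial state and output feedback. *Automatica*, 53:10–22, 2015.

[9] J. Lunze and D. Lehmann. A state-feedback approach to event-based control. *Automatica*, 46(1):211–215, 2010.

[10] L. Marconi, L. Praly, and A. Isidori. Robust asymptotic stabilization of nonlinear systems with non-hyperbolic zero dynamics. arXiv:0810.0364, 2008.

[11] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6(2):87–91, 1985.

[12] D. Nešić, A. R. Teel, and D. Carnevale. Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems. *IEEE Transactions on Automatic Control*, 54(3):619–624, 2009.

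[13] A. V. Proskurnikov and M. Mazo Jr. Lyapunov event-triggered stabilization with a known convergence rate. arXiv:1803.08980, 2018.

[14] S. Smale. Differentiable dynamical systems. *Bulletin of the American Mathematical Society*, 73:747–817, 1967.

[15] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control*, 52(9):1680–1685, 2007.

[16] L. Wang, L. Marconi, and C. M. Kellett. Robust implementable regulator design of general linear systems. arXiv:2102.13413, 2021.

[17] L. Zhu and Z. Chen. A sampling control framework and applications to robust and adaptive control. arXiv:2204.13855, 2022.

[18] L. Zhu, Z. Chen, D. J. Hill, and S. Du. Event-triggered controllers based on the supremum norm of sampling-induced error. arXiv:1806.05464, 2018.
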